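# A non-parametric Linked Bayesian Bootstrap for propensity score inference without Neyman orthogonality

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-step Bayesian inference with a non-parametric propensity score is known to be valid when the score is Neyman orthogonal and the nuisance estimators converge quickly. We show that a Bayesian first step can remove both requirements. We consider finitely many binary treatments and a square-integrable score that is linear in the target and identifies it at the true propensity score. The prior on the logit propensity score must be continuous under a dense set of shifts, as Matérn Gaussian priors of any smoothness are. Averaging the score over the nuisance posterior then turns it, to first order, into its orthogonal augmented version, although no outcome model is fitted. For each fixed mechanism generating the covariates and outcomes, this holds outside a set of propensity scores whose prior probability tends to zero. No smoothness, rate or Donsker condition is imposed, and the sample is not split. In the same sense, inverse probability weighting becomes efficient, and a new Linked Bayesian Bootstrap, which refits on the level sets of the Dirichlet weights, has nominal coverage. Freezing the nuisance fit overstates the variance by an explicit amount, and drawing the nuisance independently of the weights doubles the excess. In the partially linear model with a compact covariate space, bounded conditional error variance and a Gaussian prior of full support, the linked posterior is calibrated at every continuous logit propensity score, provided the treatment-free regression lies in the reproducing kernel Hilbert space of the prior.

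## 1 Introduction

Suppose that a target $\theta_0\in\mathbb R^p$ is identified by $E\{m(O;\theta_0,e)\}=0$, where $e$ is an unknown propensity score. The Bayesian bootstrap produces a draw of $\theta$ by solving this equation under Dirichlet weights, and one must decide how the estimation of $e$ should enter that draw.

When $e$ is parametric, the Linked Bayesian Bootstrap of Stephens et al. (2023) uses the same weights in both steps. It is calibrated, and its variance is smaller than that obtained with the true propensity score, in line with Pierce (1982) and Henmi and Eguchi (2004). When $e$ is non-parametric, Sabbagh and Stephens (2026) prove that a single nuisance fit may be held fixed, assuming a Neyman orthogonal score, a Donsker class and a remainder condition that typically calls for an $o(n^{-1/4})$ rate. Without orthogonality, they find that the posterior can still be Normal but may have the wrong coverage. They leave open the construction of a non-parametric analogue of the Linked Bayesian Bootstrap.

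There are two obstacles. A non-orthogonal score inherits the first-order error of the nuisance estimator, which is usually much larger than $n^{-1/2}$. Also, what is known about a flexible learner on independent observations need not remain true on reweighted observations. We address the first obstacle by averaging the score over a posterior for $e$, and the second by linking the two steps through the level sets of the weights.

For the average effect of one binary treatment $Z$, the point estimator is

$$
\hat\theta_n=\frac1n\sum_{i=1}^n\frac{(2Z_i-1)Y_i}{\hat p_{-i}(Z_i\mid X_i)},\tag{1}
$$

where $\hat p_{-i}$ is the posterior predictive treatment probability given the other observations. Fix any covariate law and any conditional outcome law, and let the propensity score be drawn from the prior. Provided the weighted outcome has finite variance, the mean squared error of (1) is at most that of weighting by the true propensity score, for every prior and every $n$ (Proposition 1). If the prior is also diffuse in the sense of Definition 1, then (1) is asymptotically equivalent to the augmented estimator that uses the true propensity score and the true outcome regressions (Corollary 1).

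Our main results, Theorems 2 and 3, extend this equivalence to general linear scores and sequential treatments, and show that the linked posterior is calibrated. They give frequentist validity at each propensity score outside a set of vanishing prior probability, and that set may depend on the outcome law. Theorem 4 removes the exceptional set in the partially linear model, for Gaussian priors and under a condition on the treatment-free regression.

Earlier efficiency results for weighting without an outcome model rely on smoothness or complexity conditions. Hirano et al. (2003) require seven derivatives of the propensity score per covariate. Ertefaie et al. (2023) undersmooth within a class of bounded variation. Hirshberg et al. (2019) construct balancing weights for outcome regressions in a reproducing kernel Hilbert space, which is the closest frequentist counterpart of Theorem 4(i). The Bayesian methods of Ray and van der Vaart (2020), Breunig et al. (2025) and Yiu et al. (2025) model the outcome and impose rate conditions. Posterior predictive weights were proposed for parametric treatment models by Saarela et al. (2015). Among bootstrap results, Lin and Han (2026) treat orthogonal scores with fixed cross-fitted nuisance estimates, while Cheng and Huang (2010) and Tang and Westling (2024) allow refitting under conditions on the refitted nuisance.

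Statements made under the prior go back to Doob (1949). Ritov et al. (2014) give a version at the root-$n$ rate, assuming that a uniformly root-$n$ consistent estimator exists. We also borrow the device of shifting the prior from the Bernstein–von Mises literature (Castillo, 2012; Castillo and Rousseau, 2015), where the least favourable direction must be approximated at a specified rate. What removes that rate here is that posterior averaging is a contraction in $L^2$, so that a dense set of directions suffices.

## 2 Linking the Two Steps

### 2.1 Notation

An observation is $O=(X_1,Z_1,\ldots,X_K,Z_K,X_{K+1})$. The $X_k$ take values in Polish spaces, $X_{K+1}=Y$ is the outcome, and the $Z_k$ are binary indicators of treatment, censoring or response. Let $V_k=(X_1,Z_1,\ldots,X_k)$ be the history before $Z_k$, with $V_{K+1}=O$.

The conditional laws of the $X_k$ given their past are denoted collectively by $Q$. They are fixed and unknown, and are never modelled. The nuisance parameter is $h=(h_1,\ldots,h_K)$, and

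$$
e_k=\Pr(Z_k=1\mid V_k)=\frac1{1+\exp\{-h_k(V_k)\}},\qquad
\ell_h(O)=\prod_{k=1}^Ke_k^{Z_k}(1-e_k)^{1-Z_k}.
$$

We write $e=e(h,O)=(e_1,\ldots,e_K)$, and $P_h$ and $E_h$ for the law of $O$ and its expectation. The score is

$$
m(O;\theta,e)=B(O;e)-A(O;e)\theta ,
$$

with $B$ a measurable $p$-vector and $A$ a measurable $p\times p$ matrix. This form covers inverse probability weighting, linear marginal structural models and linear G-estimation. The solution of a singular linear system is set to zero.

The letter $d$ denotes the bounded Lipschitz distance between laws, and $\mathcal F_n=\sigma(O_1,\ldots,O_n)$.

### 2.2 Posterior Distributions of the Targeted Parameter

Let $\Pi$ be a prior for $h$. For $S\subset\{1,\ldots,n\}$, define

$$
\Pi_S(dh)\propto\prod_{i\in S}\ell_h(O_i)\,\Pi(dh),\qquad
\hat m_{i,S}(\theta)=\int m\{O_i;\theta,e(h,O_i)\}\,\Pi_S(dh),
$$

$$
\Psi_S(\theta)=\sum_{i\in S}\hat m_{i,S}(\theta)=B_S-A_S\theta .
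$$

The subscript $S$ is replaced by $n$ when $S=\{1,\ldots,n\}$. The posterior $\Pi_S$ does not use the final outcomes, so feedback is cut. The two-step estimator $\hat\theta_n$ solves $\Psi_n(\theta)=0$.

Let $(w_1,\ldots,w_n)\sim\mathrm{Dir}(1,\ldots,1)$ be independent of the data. The *frozen* draw $\theta_F$ solves $\sum_iw_i\hat m_{i,n}(\theta)=0$, holding the nuisance fit fixed as in Sabbagh and Stephens (2026). The *independent* draw $\theta_I$ solves $\sum_iw_im\{O_i;\theta,e(h^*,O_i)\}=0$, where $h^*\sim\Pi_n$ is drawn independently of the weights, in the spirit of Kaplan and Chen (2012). We propose the following *linked* draw.

**Algorithm 1.** *Sampling from the linked posterior.*

1. Draw the weights and order them as $w_{(1)}>\cdots>w_{(n)}>w_{(n+1)}=0$.
2. For $j=1,\ldots,n$, let $S_j$ index the $j$ largest weights, and compute $\Psi_{S_j}$.
3. Output the solution $\theta_L$ of

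$$
\sum_{j=1}^n\{w_{(j)}-w_{(j+1)}\}\,\Psi_{S_j}(\theta)=0 .\tag{2}
$$

If the propensity score is known, (2) is exactly the usual Bayesian bootstrap equation. In general, the same weights drive both steps, yet every fit is made on an unweighted independent sample. A draw requires one sequential pass of posterior updates through the data.

The left side of (2) is the Lovász (1983) extension of the set function $S\mapsto\Psi_S(\theta)$. The same decomposition of weights underlies the multiplier inequality (van der Vaart and Wellner, 1996, Section 2.9). With weights taking only the values $0$ and $2$, it would reduce to half-sampling (Hartigan, 1969; Wu, 1990).

### 2.3 The Bayesian/Frequentist Duality

We say that the duality holds with variance $\Sigma$ if $D_n\to0$, where

$$
D_n=d\big[\mathcal L\{\sqrt n(\hat\theta_n-\theta_0)\},\mathcal N(0,\Sigma)\big]
+E\,d\big[\mathcal L\{\sqrt n(\theta_L-\hat\theta_n)\mid\mathcal F_n\},\mathcal N(0,\Sigma)\big].
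$$

Equal-tailed credible intervals then have asymptotically nominal coverage for every coordinate with positive limiting variance. The first theorem applies to any learner, Bayesian or not, and assumes nothing about its behaviour on weighted data.

**Theorem 1.** *Let the observations be i.i.d., and let $(A_S,B_S)$ be any symmetric measurable function of $(O_i)_{i\in S}$, the same for all sets of a given size. Let $\chi(O)$ have mean zero and finite variance, and let $M$ be invertible. Put*

$$
r_j=j^{-1/2}E\Big\|\Psi_j(\theta_0)-\sum_{i\le j}\chi(O_i)\Big\|+E\|j^{-1}A_j-M\|,\qquad
\varepsilon_n=r_n+\sum_{j\le n}\frac{r_j}{\sqrt{nj}} .
$$

*Along any sequence of sample sizes $n\to\infty$ for which $\varepsilon_n\to0$, the duality holds with variance $M^{-1}\operatorname{var}(\chi)M^{-\top}$. In particular, it holds if the $r_j$ are finite and tend to zero.*

*Proof.* Equation (2) is unchanged by rescaling the weights, so we replace them by independent standard exponential variables $\xi_i$. The spacings $\gamma_j=\xi_{(j)}-\xi_{(j+1)}$ have mean $1/j$, and

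$$
\sum_j\gamma_j\sum_{i\in S_j}\chi(O_i)=\sum_i\xi_i\chi(O_i),\qquad \sum_jj\gamma_j=\sum_i\xi_i .
$$

Given the weights, the observations in $S_j$ form an i.i.d. sample of size $j$. Hence

$$
n^{-1/2}E\Big\|\sum_j\gamma_j\Psi_{S_j}(\theta_0)-\sum_i\xi_i\chi(O_i)\Big\|\le\varepsilon_n,\qquad
n^{-1}E\Big\|\sum_j\gamma_jA_{S_j}-M\sum_i\xi_i\Big\|\le\varepsilon_n .
$$

Solving the linear equations for $\hat\theta_n$ and $\theta_L$ gives

$$
\sqrt n(\hat\theta_n-\theta_0)=\frac{M^{-1}}{\sqrt n}\sum_i\chi(O_i)+o_P(1),\qquad
\sqrt n(\theta_L-\hat\theta_n)=\frac{M^{-1}}{\sqrt n}\sum_i(\xi_i-1)\chi(O_i)+o_P(1).
$$

The central limit theorem applies to the first sum. Given almost every data sequence, the second has the same Normal limit, by the conditional multiplier central limit theorem (van der Vaart and Wellner, 1996, Lemma 2.9.5). ∎

It remains to establish the expansion required by Theorem 1 when the score is not orthogonal.

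## 3 Non-parametric Priors

### 3.1 Problem formulation and assumptions

Let $\mathbb P$ be the joint law under which $h\sim\Pi$ and, given $h$, the observations are i.i.d. from $P_h$. Its expectation is $\mathbb E$, and $\|\cdot\|_q$ is the $L^q(\mathbb P)$ norm. Write

$$
\varphi(h,O)=m\{O;\theta_0,e(h,O)\},\qquad \mathbb G_n\psi=n^{-1/2}\sum_{i=1}^n\psi(h,O_i).
$$

**Assumption 1.** There is a single $\theta_0$ such that $E_h\varphi=0$ for $\Pi$-almost every $h$, and $\mathbb E\|\varphi\|^2<\infty$.

**Assumption 2.** We have $\mathbb E\|A\|<\infty$, and $M_h=E_hA$ is invertible for $\Pi$-almost every $h$.

Assumption 1 says that the target is a feature of $Q$, unchanged by the way treatment is assigned.

**Definition 1.** A bounded $v=(v_1,\ldots,v_K)$ is a *shift* of $\Pi$ if the law of $h+tv$ converges to $\Pi$ in total variation as $t\to0$. The prior has *dense shifts* if, for every finite measure $\lambda$ on the sample space and all bounded measurable $f_1,\ldots,f_K$,

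$$
\inf_v\sum_k\int\{v_k(V_k)-f_k(V_k)\}^2\,d\lambda=0,
$$

the infimum being over shifts. A prior is *diffuse* if it is a mixture of priors with dense shifts.

**Assumption 3.** The prior $\Pi$ is diffuse.

By the Cameron–Martin theorem, every bounded element of the reproducing kernel Hilbert space of a Gaussian prior is a shift. Independent Matérn or squared exponential priors for the $h_k$ on Euclidean histories therefore have dense shifts, in any dimension and at any smoothness.

So do infinite series priors with bounded basis functions of dense span and independent coefficients having Lebesgue densities, because translation is continuous in $L^1(\mathbb R)$. Mixtures allow arbitrary hyperpriors. They also allow an arbitrary independent process, such as a sum of trees, to be added to any of these priors.

### 3.2 Estimated and true propensity scores

Since $Q$ cancels from Bayes' formula, $\Pi_n$ is the conditional law of $h$ given $\mathcal F_n$ under $\mathbb P$. Therefore

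$$
n^{-1/2}\Psi_n(\theta_0)=\mathbb E(\mathbb G_n\varphi\mid\mathcal F_n).\tag{3}
$$

The gain from estimating the propensity score is thus an instance of the Rao–Blackwell inequality.

**Proposition 1.** *Suppose that Assumption 1 holds and $A$ is the identity, and let $\theta_n^{\circ}=n^{-1}\sum_iB\{O_i;e(h,O_i)\}$ use the true propensity score. For every prior, every $n$ and every non-negative convex loss $L$,*

$$
\mathbb EL(\hat\theta_n-\theta_0)\le\mathbb EL(\theta_n^\circ-\theta_0).
$$

*For squared Euclidean loss, the difference is $\mathbb E\operatorname{tr}\operatorname{var}(\theta_n^\circ\mid\mathcal F_n)$.*

*Proof.* By (3), $\hat\theta_n=\mathbb E(\theta_n^\circ\mid\mathcal F_n)$. Apply Jensen's inequality and the variance decomposition. ∎

The posterior variance due to the propensity score should therefore be subtracted from the known-propensity variance. The rest of this section identifies what remains after the subtraction.

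### 3.3 The orthogonalized score

Define

$$
\varphi^\perp=\varphi-\sum_{k=1}^K\big\{E_h(\varphi\mid V_k,Z_k)-E_h(\varphi\mid V_k)\big\}.\tag{4}
$$

This is the residual of $\varphi$ after projection on the scores of the treatment mechanism, that is, the augmented estimating function of Robins et al. (1994); see also van der Laan and Robins (2003). It involves regressions determined by $Q$, none of which appears in Algorithm 1. Set

$$
\Sigma_h=M_h^{-1}\operatorname{var}_h(\varphi^\perp)M_h^{-\top},\qquad
\Delta_h=M_h^{-1}\operatorname{var}_h(\varphi-\varphi^\perp)M_h^{-\top}.
$$

The two components of $\varphi$ are uncorrelated under $P_h$, so $\Sigma_h+\Delta_h$ is the asymptotic variance obtained with the true propensity score.

### 3.4 Asymptotic Properties

Let $\mathcal G$ be the $\sigma$-field generated by the maps $h\mapsto P_h(C)$ for Borel sets $C$. It describes the identifiable part of $h$. The first lemma is Doob's argument, and holds for every prior.

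**Lemma 1.** *For integrable $u(O)$, conditioning on $h$ and part of $O$ gives the same result as conditioning on $\mathcal G$ and that part of $O$. In particular, $e(h,O)$ has a $\mathcal G\vee\sigma(O)$-measurable version. If $W\in L^q(\mathbb P)$ is $\mathcal G\vee\sigma(O_1)$-measurable and $1\le q<\infty$, then $\mathbb E(W\mid\mathcal F_n)\to W$ in $L^q$.*

*Proof.* The law of $O$ given $h$ is $\mathcal G$-measurable, so $O$ and $h$ are conditionally independent given $\mathcal G$. This proves the first claim, and gives $e_k=\mathbb E(Z_k\mid\mathcal G,V_k)$. Each $P_h(C)$ is an almost sure limit of empirical frequencies. Thus $W$ is measurable with respect to the completion of $\sigma(O_1,O_2,\ldots)$, and the martingale convergence theorem applies. ∎

For a tuple $f$ of bounded measurable functions, let

$$
s_f(h,O)=\sum_k(Z_k-e_k)f_k(V_k).
$$

We use two closed subspaces of $L^2(\mathbb P)$. In both, $a(h)$ ranges over bounded $\mathcal G$-measurable functions.

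- $\mathcal T$ is the closed span of the functions $a(h)s_f(h,O)$.
- $\mathcal U$ is the closed span of the functions $a(h)u(O)$, where $u$ is bounded and $E_hu=0$ for every $h$.

Elements of both spaces have mean zero given $h$, so they satisfy

$$
\|\mathbb G_n\psi\|_2=\|\psi\|_2,\qquad \|\mathbb E(\mathbb G_n\psi\mid\mathcal F_n)\|_2\le\|\psi\|_2\qquad\text{for all }n.\tag{5}
$$

The next two lemmas show that, asymptotically, the data determine $\mathbb G_n\psi$ for $\psi\in\mathcal U$, whereas they reveal only its variance for $\psi\in\mathcal T$.

**Lemma 2.** *For every prior and every $\psi\in\mathcal U$, $\ \|\mathbb E(\mathbb G_n\psi\mid\mathcal F_n)-\mathbb G_n\psi\|_2\to0$.*

*Proof.* By (5) and linearity, it suffices to take $\psi=a(h)u(O)$. Then $\mathbb G_nu$ is $\mathcal F_n$-measurable and has fourth moments bounded in $n$. The norm is at most $\|\mathbb E(a\mid\mathcal F_n)-a\|_4\|\mathbb G_nu\|_4$, which tends to zero by Lemma 1. ∎

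**Lemma 3.** *Suppose that Assumption 3 holds. Let $\psi\in\mathcal T$ and $\sigma^2=E_h\psi^2$. Then*

1. *$\mathbb E(\mathbb G_n\psi\mid\mathcal F_n)\to0$ in $L^2(\mathbb P)$;*
2. *$\mathbb E\{\exp(\mathrm it\mathbb G_n\psi)\mid\mathcal F_n\}\to\exp(-t^2\sigma^2/2)$ in $L^1(\mathbb P)$, for every real $t$.*

The proof is in Section S.2. Together, the lemmas give the main expansion.

**Theorem 2.** *Under Assumptions 1 and 3,*

$$
\int E_h\Big\|\frac1{\sqrt n}\Psi_n(\theta_0)-\frac1{\sqrt n}\sum_{i=1}^n\varphi^\perp(h,O_i)\Big\|^2\,\Pi(dh)\longrightarrow0 .
$$

*Proof.* We work with one coordinate of $\varphi$. By (3) and Lemmas 2 and 3, it suffices to show that $\varphi-\varphi^\perp\in\mathcal T$ and $\varphi^\perp\in\mathcal U$.

By Lemma 1, $E_h(\varphi\mid V_k,Z_k)$ is measurable with respect to $\mathcal G\vee\sigma(V_k,Z_k)$. It is therefore an $L^2(\mathbb P)$ limit of finite sums of bounded products $a(h)u(V_k,Z_k)$. Centring given $(h,V_k)$ is continuous in $L^2(\mathbb P)$, and maps such a product to

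$$
a(h)(Z_k-e_k)\{u(V_k,1)-u(V_k,0)\}\in\mathcal T .
$$

Each term of the sum in (4) thus belongs to $\mathcal T$.

Since $E_h\varphi=0$, telescoping gives

$$
\varphi^\perp=\sum_{k=1}^{K+1}\big\{E_h(\varphi\mid V_k)-E_h(\varphi\mid V_{k-1},Z_{k-1})\big\},
$$

where $(V_0,Z_0)$ is empty. Approximate $E_h(\varphi\mid V_k)$ by finite sums of bounded products $a(h)u(V_k)$. Centring given $(h,V_{k-1},Z_{k-1})$ maps such a product to

$$
a(h)\big[u(V_k)-E\{u(V_k)\mid V_{k-1},Z_{k-1}\}\big].
$$

The conditional expectation here is determined by $Q$. The bracket is consequently bounded, free of $h$, and centred under every $P_h$. Hence $\varphi^\perp\in\mathcal U$. ∎

**Theorem 3.** *Suppose that Assumptions 1–3 hold.*

*(i) Let $D_n(h)$ be the quantity $D_n$ computed under $P_h$ with variance $\Sigma_h$. Then $\int D_n(h)\,\Pi(dh)\to0$. If the $l$-th diagonal entry of $\Sigma_h$ is almost surely positive, the equal-tailed linked credible interval $C_n$ of level $1-\alpha$ for that coordinate satisfies*

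$$
\int\big|P_h(\theta_{0,l}\in C_n)-(1-\alpha)\big|\,\Pi(dh)\longrightarrow0 .
$$

*(ii) The frozen and independent posteriors satisfy*

$$
\mathbb E\,d\big[\mathcal L\{\sqrt n(\theta_F-\hat\theta_n)\mid\mathcal F_n\},\ \mathcal N(0,\Sigma_h+\Delta_h)\big]\to0,
$$

$$
\mathbb E\,d\big[\mathcal L\{\sqrt n(\theta_I-\hat\theta_n)\mid\mathcal F_n\},\ \mathcal N(0,\Sigma_h+2\Delta_h)\big]\to0 .
$$

The proof is in Section S.3. The absolute value in (i) is inside the integral. Coverage is therefore close to nominal at each $h$ in a set of prior probability tending to one, which is stronger than correct coverage on average.

**Corollary 1.** *Let $K=1$, $\mu_z(x)=E(Y\mid X=x,Z=z)$ and $\theta_0=E\{\mu_1(X)-\mu_0(X)\}$. Suppose that $\Pi$ is diffuse, that $\sup_x\int\exp|h(x)|\,\Pi(dh)<\infty$, and that $E(Y^2\mid X,Z=z)$ is integrable over $X$ for $z=0,1$. Then the estimator (1) satisfies $n\,\mathbb E(\hat\theta_n-\tilde\theta_n)^2\to0$, where*

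$$
\tilde\theta_n=\frac1n\sum_{i=1}^n\Big[\mu_1(X_i)-\mu_0(X_i)+\frac{(2Z_i-1)\{Y_i-\mu_{Z_i}(X_i)\}}{\ell_h(O_i)}\Big].
$$

*Theorem 3 applies, with $\Sigma_h$ equal to the semi-parametric efficiency bound of Hahn (1998).*

*Proof.* Take $m=(2Z-1)Y/\ell_h(O)-\theta$. Assumptions 1 and 2 hold, since $1/\ell_h(O)\le1+\exp|h(X)|$. Bayes' formula gives the leave-one-out identity

$$
\int\frac{\Pi_n(dh)}{\ell_h(O_i)}=\Big\{\int\ell_h(O_i)\,\Pi_{\{1,\ldots,n\}\setminus\{i\}}(dh)\Big\}^{-1},
$$

as in Gelfand and Dey (1994), so $\hat\theta_n$ is (1). The term subtracted in (4) is $(Z-e)\{\mu_1/e+\mu_0/(1-e)\}$, which gives $\mathbb G_n\varphi^\perp=\sqrt n(\tilde\theta_n-\theta_0)$. Apply Theorems 2 and 3. ∎

The outcome regressions in Corollary 1 need not be continuous, and the nuisance posterior may contract arbitrarily slowly.

## 4 The Partially Linear Model

We now fix the true propensity score. Consider the model used in the simulations of Sabbagh and Stephens (2026),

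$$
Y=\theta_0Z+g(X)+U,\qquad E(U\mid X,Z)=0,
$$

with the score $m=\{Z-e(X)\}(Y-\theta Z)$. The derivative of its mean at $\theta_0$, when $e$ moves in the direction $b$, is $-E\{b(X)g(X)\}$. The score is therefore not Neyman orthogonal unless $g=0$.

**Assumption 4.** The covariate space $\mathcal X$ is a compact metric space. The prior $\Pi$ is a centred Gaussian measure on $C(\mathcal X)$ whose reproducing kernel Hilbert space $\mathbb H$ is dense in $C(\mathcal X)$. The true logit $h_0$ is continuous, $g\in L^2(P_X)$, and $E(U^2\mid X,Z)\le\bar\sigma^2<\infty$.

Write $e_0$ and $E_0$ for the true propensity score and expectation, and set

$$
\kappa_n=E_0\log\frac{\prod_i\ell_{h_0}(O_i)}{\int\prod_i\ell_h(O_i)\,\Pi(dh)},\qquad
\delta_n^2(g)=\inf_{v\in\mathbb H}\Big\{\frac14\|g-v\|_{L^2(P_X)}^2+\frac1n\|v\|_{\mathbb H}^2\Big\}.
$$

Restricting the integral to a ball and applying Jensen's inequality gives

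$$
\kappa_n\le n\epsilon^2/8-\log\Pi(\|h-h_0\|_\infty\le\epsilon)\qquad\text{for every }\epsilon>0 .
$$

The prior has full support, so $\kappa_n=o(n)$. Density of $\mathbb H$ gives $\delta_n(g)\to0$.

Let $\hat e_i$ be the posterior mean of $e(X_i)$ under $\Pi_n$. The lack of orthogonality is carried by

$$
N_n(g)=n^{-1/2}\sum_{i=1}^n(Z_i-\hat e_i)g(X_i).
$$

The following finite-sample bounds are proved in Section S.4. The first has the product form usually associated with an orthogonal score.

**Lemma 4.** *Under Assumption 4,*

$$
E_0|N_n(g)|\le(4\kappa_n+2)^{1/2}\delta_n(g),\qquad
\int E_0N_n(g)^2\,\Pi(dg)\le\frac{4\kappa_n}n+2\int\delta_n^2(g)\,\Pi(dg).
$$

**Theorem 4.** *Suppose that Assumption 4 holds, and let*

$$
\Sigma=\frac{E_0[\{Z-e_0(X)\}^2U^2]}{\big(E_0[e_0(X)\{1-e_0(X)\}]\big)^2}.
$$

*(i) If $\kappa_n\delta_n^2(g)\to0$, the duality holds with variance $\Sigma$. This is the case for every $g\in\mathbb H$ and every continuous $h_0$.*

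*(ii) Fix the law of $(X,Z,U)$, and write $D_n(g)$ for $D_n$ with regression $g$ and variance $\Sigma$. Then $\int D_n(g)\,\Pi(dg)\to0$, for every continuous $h_0$.*

*Proof.* We use one published result. For the logistic link and a Gaussian prior whose support contains $h_0$, the posterior probability that $\|e-e_0\|_{L^2(P_X)}>\epsilon$ tends to zero in mean, for each $\epsilon>0$ (van der Vaart and van Zanten, 2008, Theorem 3.2). Since $X_n$ is independent of $\Pi_{n-1}$, it follows that

$$
T_n=\int|e(X_n)-e_0(X_n)|\,\Pi_{n-1}(dh)\to0
$$

in mean. Choose $c>0$ with $c\le e_0\le1-c$. Updating by the last observation shows that $|\hat e_n-e_0(X_n)|\le T_n/(c-T_n)$ whenever $T_n<c$. By boundedness and exchangeability,

$$
\rho_n^2=E_0\,n^{-1}\sum_i\{\hat e_i-e_0(X_i)\}^2\to0 .
$$

Take $\chi=\{Z-e_0(X)\}U$ and $M=E_0[e_0(X)\{1-e_0(X)\}]$. Then

$$
\Psi_n(\theta_0)-\sum_i\chi(O_i)=\sum_i\{e_0(X_i)-\hat e_i\}U_i+\sqrt n\,N_n(g).
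$$

The $\hat e_i$ depend only on covariates and treatments, so the first term has second moment at most $n\bar\sigma^2\rho_n^2$. Also $A_n=\sum_i(Z_i-\hat e_i)Z_i$. Hence

$$
r_n\le(\bar\sigma+1)\rho_n+n^{-1/2}+E_0|N_n(g)| .
$$

Lemma 4 and Theorem 1 prove (i), because $\delta_n^2(g)\le\|g\|_{\mathbb H}^2/n$ for $g\in\mathbb H$.

For (ii), $\delta_n^2(g)\le\|g\|^2_{L^2(P_X)}/4$, so dominated convergence and Lemma 4 give $\int r_n\,\Pi(dg)\to0$. These integrals are finite, and so $\int\varepsilon_n\,\Pi(dg)\to0$. Every subsequence has a further subsequence along which $\varepsilon_n\to0$ for almost every $g$. Apply Theorem 1 and bounded convergence along it. ∎

The variance $\Sigma$ is the one that Sabbagh and Stephens (2026) obtain from the orthogonal partialled-out score with two fitted nuisance functions. For a Matérn prior of smoothness $\nu$ on $[0,1]^q$, the space $\mathbb H$ is the Sobolev space of order $\nu+q/2$, and $\nu>0$ may be arbitrarily small. Part (ii) reaches regressions as rough as the sample paths of that prior.

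## 5 Discussion

### 5.1 Orthogonality and the Propagation of Uncertainty

Under Assumptions 1–3, the linked, frozen and independent posteriors have limiting variances $\Sigma_h$, $\Sigma_h+\Delta_h$ and $\Sigma_h+2\Delta_h$, while the sampling variance is $\Sigma_h$. They agree when $\varphi$ is orthogonal to the scores of the treatment mechanism, which is the case in which the nuisance fit may be frozen. Otherwise, only the linked posterior has the right variance. Independent nuisance draws add the component that Proposition 1 shows should be subtracted.

### 5.2 The Role of the Prior

Theorems 2 and 3 hold for every $Q$ satisfying the assumptions, but $Q$ is fixed before $h$ is drawn. The exceptional set may depend on $Q$ and on $n$, and we do not claim convergence at almost every $h$ along the full sequence. Nor are the results uniform over pairs $(Q,h)$. The lower bounds of Robins and Ritov (1997) and Robins et al. (2009) preclude uniform root-$n$ inference without smoothness, and they are obtained by aligning the outcome regression with the propensity score. Our results show that when such alignment is excluded by drawing $h$ from a diffuse prior that the analyst also uses, no outcome model is needed for efficiency.

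### 5.3 Future Work

We have proved results at a fixed propensity score only for the partially linear model. A counterpart of Theorem 4 for inverse probability weighting is harder, because the direction of augmentation then depends on $h$. Priors that are not diffuse are covered by Proposition 1 but not by Theorems 2 and 3. We have also not determined whether raising the likelihood to the Dirichlet weights could replace Algorithm 1 under our assumptions.

## Supplementary Material

### S.1 Probability Spaces

The parameter $h$ ranges over a vector space of $K$-tuples of functions. This space carries a $\sigma$-field for which translations are measurable and the maps $(h,O)\mapsto h_k(V_k)$ are jointly measurable.

Combining $Q$ with counting measure for each $Z_k$ gives a measure of total mass $2^K$ on the sample space, with respect to which $P_h$ has density $\ell_h$. For fixed $n$, the likelihood and its derivatives along a bounded direction are bounded, which justifies differentiation under the integral below. The weights are independent of $(h,O_1,O_2,\ldots)$.

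### S.2 Proof of Lemma 3

*Step 1: a single shift.* Let $v$ be a shift of $\Pi$ and let $\psi=s_v$. Write $V_{ik}$ and $e_{ik}$ for the values of $V_k$ and $e_k$ at $O_i$, and put

$$
S(h)=\mathbb G_ns_v,\qquad J(h)=\frac1n\sum_{i,k}e_{ik}(1-e_{ik})v_k(V_{ik})^2,\qquad h_u=h+uv/\sqrt n .
$$

Along the path $u\mapsto h_u$, the derivative of the log-likelihood is $S$, and that of $S$ is $-J$. Both $J$ and its derivative $\dot J$ are bounded by constants depending only on $v$. Moreover, $E_hS^2=E_hJ=\sigma^2$.

Fix $t$ and a complex $\mathcal F_n$-measurable variable $\zeta$ with $|\zeta|\le1$, and define

$$
F(u)=\int E_{h_u}\big[\zeta\exp\{\mathrm itS(h_u)\}\big]\,\Pi(dh).
$$

Let $\omega(s)$ be the total variation distance between the laws of $h+sv$ and $h$. The integrand is a function of $h_u$ bounded by one, so $|F(u)-F(0)|\le2\omega(u/\sqrt n)$. Differentiation gives

$$
F'(0)=\mathbb E\{\zeta \exp(\mathrm itS)(S-\mathrm itJ)\},
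$$

$$
F''(u)=\int E_{h_u}\big[\zeta \exp(\mathrm itS)\{(S-\mathrm itJ)^2-J-\mathrm it\dot J\}\big]\,\Pi(dh),
$$

with $S$, $J$ and $\dot J$ evaluated at $h_u$ in the second formula. Thus $|F''|\le c$ for a constant depending only on $t$ and $v$, and

$$
|F'(0)|\le\frac{2\omega(u/\sqrt n)}u+\frac{cu}2\qquad(u>0).
$$

Take the supremum over $\zeta$, then let $n\to\infty$ and $u\to0$. This shows that $\mathbb E\{\exp(\mathrm itS)(S-\mathrm itJ)\mid\mathcal F_n\}\to0$ in $L^1$.

The law of large numbers gives $J\to\sigma^2$ in $L^1$, and Lemma 1 gives $\hat\sigma_n^2=\mathbb E(\sigma^2\mid\mathcal F_n)\to\sigma^2$ in $L^1$. Hence

$$
\mathbb E\{\exp(\mathrm itS)(S-\mathrm it\hat\sigma_n^2)\mid\mathcal F_n\}\to0\quad\text{in }L^1,\tag{6}
$$

and the $L^1$ norms are bounded uniformly in $n$ and in $t$ over compact sets.

At $t=0$, (6) gives assertion 1 in $L^1$. Bounded fourth moments of $S$ give it in $L^2$. Next, multiply (6) by the bounded $\mathcal F_n$-measurable factor $\mathrm i\exp(t^2\hat\sigma_n^2/2)$. The result is the derivative in $t$ of

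$$
\exp(t^2\hat\sigma_n^2/2)\,\mathbb E\{\exp(\mathrm itS)\mid\mathcal F_n\}.
$$

Integrating from zero shows that this expression tends to one in $L^1$, which proves assertion 2.

*Step 2: bounded directions.* Both assertions are preserved under $L^2(\mathbb P)$ limits of $\psi$. This follows from (5), from the Lipschitz property of $x\mapsto\exp(\mathrm itx)$ and $x\mapsto\exp(-t^2x^2/2)$, and from

$$
\big\|(E_h\psi^2)^{1/2}-(E_h\psi'^2)^{1/2}\big\|_2\le\|\psi-\psi'\|_2 .
$$

Since $\|s_f-s_v\|_2^2\le\sum_k\mathbb E\{f_k(V_k)-v_k(V_k)\}^2/4$, both assertions hold for every $s_f$ when the prior has dense shifts.

Suppose that $\Pi$ is a mixture of such priors, with mixing variable $\tau$. By dominated convergence, both assertions hold for $s_f$ when we condition on $(\mathcal F_n,\tau)$. Taking a further conditional expectation given $\mathcal F_n$ proves assertion 1. It also proves assertion 2, because $\mathbb E\{\exp(-t^2\sigma^2/2)\mid\mathcal F_n\}\to\exp(-t^2\sigma^2/2)$ by Lemma 1.

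*Step 3: directions depending on $h$.* Functions $\psi=\sum_j1_{C_j}(h)s_{f^{(j)}}$, with $(C_j)$ a finite $\mathcal G$-measurable partition, are dense in $\mathcal T$. For such a function,

$$
\mathbb G_n\psi=\sum_j1_{C_j}\mathbb G_ns_{f^{(j)}},\qquad
\exp(\mathrm it\mathbb G_n\psi)=\sum_j1_{C_j}\exp(\mathrm it\mathbb G_ns_{f^{(j)}}).
$$

By Lemma 1 and bounded fourth moments, replacing each $1_{C_j}$ by $\mathbb P(C_j\mid\mathcal F_n)$ changes these expressions by $o(1)$ in $L^2$. The replacements can be taken outside the conditional expectations, and Step 2 then proves both assertions for $\psi$. A final passage to $L^2$ limits covers all of $\mathcal T$. ∎

### S.3 Proof of Theorem 3

Write $\varphi_i=\varphi(h,O_i)$, $A^{(i)}=A\{O_i;e(h,O_i)\}$ and $\hat A^{(i)}=\mathbb E(A^{(i)}\mid\mathcal F_n)$. Lemma 1 and exchangeability give

$$
\frac1n\sum_i\mathbb E\|\hat m_{i,n}(\theta_0)-\varphi_i\|^2\to0,\qquad
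\frac1n\sum_i\mathbb E\|\hat A^{(i)}-A^{(i)}\|\to0 .\tag{7}
$$

*Part (i).* Define $r_j(h)$ and $\varepsilon_n(h)$ as in Theorem 1, under $P_h$, with $\chi=\varphi^\perp(h,\cdot)$ and $M=M_h$. By Theorem 2, (7) and the law of large numbers in $L^1$, the integrals $\int r_j\,d\Pi$ are finite and tend to zero. Therefore $\int\varepsilon_n\,d\Pi\to0$.

Every subsequence has a further subsequence along which $\varepsilon_n(h)\to0$ for almost every $h$. Along it, Theorem 1 gives $D_n(h)\to0$, and convergence of the coverage when the variance is positive. Bounded convergence proves both claims.

*Part (ii).* We again use exponential weights $\xi_i$. Theorem 2 and (7) give

$$
\sqrt n(\hat\theta_n-\theta_0)=M_h^{-1}\mathbb G_n\varphi^\perp+o_{\mathbb P}(1).
$$

Let $W_n=M_h^{-1}n^{-1/2}\sum_i(\xi_i-1)\varphi_i$. Given $h$ and the data, the law of $W_n$ converges almost surely to $\mathcal N(0,\Sigma_h+\Delta_h)$.

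By (7), $n^{-1}\sum_i\xi_i\hat A^{(i)}\to M_h$ in probability, and $n^{-1/2}\sum_i(\xi_i-1)\{\hat m_{i,n}(\theta_0)-\varphi_i\}\to0$ in $L^2$. Thus

$$
\sqrt n(\theta_F-\hat\theta_n)=W_n+o_{\mathbb P}(1).
$$

The left side depends only on the data and the weights, so its law given $\mathcal F_n$ equals its law given $(h,\mathcal F_n)$. This proves the claim for the frozen posterior.

Given $\mathcal F_n$, both $h^*$ and $h$ have law $\Pi_n$. We may therefore compute the conditional law of $\theta_I$ with $h^*=h$. Solving its equation gives

$$
\sqrt n(\theta_I-\hat\theta_n)=W_n+M_h^{-1}\mathbb G_n(\varphi-\varphi^\perp)+o_{\mathbb P}(1).
$$

Fix $c\in\mathbb R^p$ and consider the characteristic function at $c$, conditionally on $\mathcal F_n$. Integrating first over the weights replaces $\exp(\mathrm ic^\top W_n)$ by $\exp\{-c^\top(\Sigma_h+\Delta_h)c/2\}$, up to $o(1)$ in $L^1$. This factor is $\mathcal G$-measurable, so by Lemma 1 it can be taken outside the conditional expectation with a further error of $o(1)$.

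For each finite $b$, the function $c^\top M_h^{-1}(\varphi-\varphi^\perp)1\{\|M_h^{-1}\|\le b\}$ belongs to $\mathcal T$. Apply Lemma 3 to it and let $b\to\infty$. The conditional characteristic function converges in $L^1$ to $\exp\{-c^\top(\Sigma_h+2\Delta_h)c/2\}$.

By Fubini's theorem, every subsequence has a further subsequence along which, almost surely, this convergence holds for Lebesgue-almost every $c$. This implies weak convergence of the conditional laws, and bounded convergence completes the proof. ∎

### S.4 Proof of Lemma 4

Condition on $\mathbf X=(X_1,\ldots,X_n)$. Under the prior, $\eta=\{h(X_i)\}_{i\le n}$ is $\mathcal N(0,\Gamma)$ for a covariance matrix $\Gamma$. Let $\mathbf Z$, $\mathbf e$ and $\mathbf g$ be the vectors with entries $Z_i$, $e(X_i)$ and $g(X_i)$. Put

$$
R=\mathbf Z-\mathbb E(\mathbf e\mid\mathbf X,\mathbf Z),\qquad \Lambda=(4I+\Gamma)^{-1},
$$

so that $N_n(g)=n^{-1/2}\mathbf g^\top R$.

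*Step 1: an exponential bound under the prior.* The gradient of the log-likelihood in $\eta$ is $\mathbf Z-\mathbf e$. Gaussian integration by parts therefore gives $(\Gamma c)^\top R=\mathbb E(c^\top\eta\mid\mathbf X,\mathbf Z)$ for every $c\in\mathbb R^n$. For $a\in\mathbb R^n$, take $c=\Lambda a$, so that $a=4c+\Gamma c$ and

$$
a^\top R=\mathbb E\{4c^\top(\mathbf Z-\mathbf e)+c^\top\eta\mid\mathbf X,\mathbf Z\}.
$$

Apply Jensen's inequality, then Hoeffding's lemma given $h$, and finally integrate over $\eta$. This yields

$$
\mathbb E\{\exp(a^\top R)\mid\mathbf X\}\le\exp\big(2\|c\|^2+c^\top\Gamma c/2\big)=\exp(a^\top\Lambda a/2).\tag{8}
$$

*Step 2: change of measure.* Let $C$ be a symmetric matrix depending only on $\mathbf X$, with $0\preceq C\preceq4I+\Gamma$. The eigenvalues $\lambda_j$ of $C\Lambda$ lie in $[0,1]$. Integrating (8) over $a\sim\mathcal N(0,C/2)$ gives

$$
\mathbb E\{\exp(R^\top CR/4)\mid\mathbf X\}\le\prod_j(1-\lambda_j/2)^{-1/2}\le\exp\{\operatorname{tr}(C\Lambda)/2\}.
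$$

Let $\kappa(\mathbf X)$ be the Kullback–Leibler divergence of the true law of $\mathbf Z$ given $\mathbf X$ from its prior predictive law. Its mean is $\kappa_n$. The entropy inequality $E_Pf\le\mathrm{KL}(P,P')+\log E_{P'}\exp f$ now gives

$$
E_0(R^\top CR\mid\mathbf X)\le4\kappa(\mathbf X)+2\operatorname{tr}(C\Lambda).\tag{9}
$$

*Step 3: the two bounds.* For $v\in\mathbb H$ with vector of values $\mathbf v$, the reproducing property gives $|c^\top\mathbf v|\le(c^\top\Gamma c)^{1/2}\|v\|_{\mathbb H}$. Therefore

$$
\mathbf g^\top\Lambda\mathbf g=\sup_c\big\{2c^\top\mathbf g-4\|c\|^2-c^\top\Gamma c\big\}\le\tfrac14\|\mathbf g-\mathbf v\|^2+\|v\|_{\mathbb H}^2 ,
$$

and $E_0(\mathbf g^\top\Lambda\mathbf g)\le n\delta_n^2(g)$.

If $\mathbf g\ne0$, the matrix $C=\mathbf g\mathbf g^\top/(\mathbf g^\top\Lambda\mathbf g)$ satisfies $C\preceq4I+\Gamma$ by the Cauchy–Schwarz inequality, and $\operatorname{tr}(C\Lambda)=1$. Thus (9) gives

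$$
E_0\{(\mathbf g^\top R)^2\mid\mathbf X\}\le(\mathbf g^\top\Lambda\mathbf g)\{4\kappa(\mathbf X)+2\},
$$

which also holds when $\mathbf g=0$. Taking square roots and applying the Cauchy–Schwarz inequality over $\mathbf X$ proves the first bound.

Finally, $R$ does not depend on $g$, and so

$$
\int(\mathbf g^\top R)^2\,\Pi(dg)=R^\top\Gamma R,\qquad \int\mathbf g^\top\Lambda\mathbf g\,\Pi(dg)=\operatorname{tr}(\Gamma\Lambda).
$$

The second bound follows from (9) with $C=\Gamma$. ∎
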